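# Superlinear Convergence without Hemistability or Semismoothness for Asymptotically Conical Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a semistable solution $\bar z$ of $0\in\Phi(z)+F(z)$ in $\mathbb R^n$, where $\Phi$ is locally Lipschitz and $F$ has a closed graph. We suppose that the inclusion is asymptotically conical at $\bar z$. This holds when, at the solution only, $\Phi$ is directionally differentiable or semismooth and $F$ is proto-differentiable or semismooth\*. We construct a deterministic method which converges locally and R-superlinearly, using on average $n+1+o(1)$ possibly inexact values of a scalar residual per step. It needs no derivative and no solvability assumption on subproblems. If the deviation from conical behavior is of power type, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations. For $n\ge2$ this order is optimal in the worst case, even for strongly monotone problems and randomized methods which use derivatives. All results count evaluations and assume exact arithmetic.

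**Keywords:** Set-valued mapping, generalized equations, semistability, hemistability, superlinear convergence, evaluation complexity.

## 1 Introduction

This paper is concerned with the fast local solution of the variational inclusion

$$0\in\Phi(z)+F(z),\tag{1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is a function and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is a set-valued map. Equations, variational inequalities and optimality systems are particular cases.

Burnet, Jean-Alexis and Piétrus [1] studied the Hummel-Seebeck type method

$$0\in\Phi(z_k)+\tfrac12\big(\Phi'(z_k)+\Phi'(z_{k+1})\big)(z_{k+1}-z_k)+F(z_{k+1})\tag{2}$$

and an inexact version of it. When $\Phi''$ is Lipschitz, they obtained cubic convergence to a semistable solution $\bar z$, under an assumption (H1) which says that (2) has solutions close to $\bar z$. The same role is played by hemistability in the work of Bonnans [2] and by a solvability condition in that of Izmailov and Solodov [3]. Without such a condition, semistability gives the rate of a sequence but not its existence [1,4].

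Allowing an error in (2) restores solvability, because $\bar z$ is an approximate solution of the subproblem. This does not tell us how to find one, and the subproblem can be as hard as (1). We therefore ask what semistability gives when every access to $\Phi$ and $F$ is counted.

The known superlinear methods with explicit steps use derivatives taken near $\bar z$, and need these derivatives to predict the value at $\bar z$. Kummer [5], Qi and Sun [6], and Gfrerer and Outrata [7] combine this semismoothness property with a nonsingularity condition. Pang [8] treats directionally differentiable equations, but his local theorem requires a strong nonsingular Fréchet derivative at the solution. The secant methods of [9] concern semismooth equations. The LP-Newton method [10] replaces nonsingularity by an error bound and keeps an assumption on the quality of the linearizations.

The closest result is due to Charisopoulos and Davis [11]. Under an error bound and a semismoothness condition of power type, they obtain doubly exponential convergence by intersecting hyperplanes built from several subgradients of a scalar residual. They also allow nonisolated solutions, which we do not consider.

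We show that, at a semistable solution, solvability, nonsingularity and semismoothness can all be dropped. It is enough that the problem look like a cone at small scales (Definition 3), a property implied by directional differentiability as well as by semismoothness. Our results are the following.

- Under this assumption, a method without parameters reaches accuracy $\varepsilon$ from any sufficiently close starting point with $o(\log(1/\varepsilon))$ residual values. With a modulus of power type, it needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ values (Theorem 1).
- For $n\ge2$, the second bound is optimal up to a constant factor. In the worst case, this many evaluations are needed even for one cubic reduction of the error, from $\varepsilon^{1/3}$ to $\varepsilon$ (Theorem 2).
- If an arbitrarily small fixed deviation from conical behavior is allowed, no deterministic method is superlinear on all problems (Proposition 3).

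The idea is to search for $n$ small balls on which the residual is almost affine, and then to reuse them at many smaller scales. We take from [11] the idea of locating $\bar z$ by several hyperplanes. The search is an algorithmic form of the fact that a Lipschitz function is almost affine near a chord of almost maximal slope, used by Preiss [12] and by Bates, Johnson, Lindenstrauss, Preiss and Schechtman [13]. The method involves extremely small scales. It determines what can be achieved and is not proposed as a practical solver.

Section 2 contains the definitions and reduces (1) to a scalar problem. Section 3 describes and analyzes the method. Section 4 gives the lower bounds and ends with applications.

The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, $\Gamma$ is the graph of $F$ and $d_\Gamma$ is the distance to $\Gamma$.

## 2 Definitions and Background Material

**Definition 1** *A sequence $(z_k)$ converges R-superlinearly to $\bar z$ if $\|z_k-\bar z\|\le Cr_k$ for a constant $C$ and positive numbers $r_k$ with $r_{k+1}/r_k\to0$.*

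**Definition 2** ([2]) *A solution $\bar z$ of (1) is semistable if there are $c_1,c_2>0$ such that $y\in\Phi(z)+F(z)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|y\|$.*

A *modulus* is a nondecreasing function $\mu\ge0$ with $\mu(t)\to0$ as $t\downarrow0$. It is *of power type* if $\mu(t)=O(t^\alpha)$ for some $\alpha>0$.

**Definition 3** *A map $P$, Lipschitz near $\bar x$, is asymptotically homogeneous at $\bar x$ with modulus $\mu$ if*

$$\big\|P(\bar x+tu)-P(\bar x)-t\big(P(\bar x+u)-P(\bar x)\big)\big\|\le\mu(\|u\|)\,\|u\|\tag{3}$$

*for all small $u$ and all $t\in[0,1]$. The inclusion (1) is asymptotically conical at a solution $\bar z$ if $\Gamma$ is closed, $\Phi$ is asymptotically homogeneous at $\bar z$, and $d_\Gamma$ is asymptotically homogeneous at $\bar w=(\bar z,-\Phi(\bar z))$.*

Recall that $F$ is *proto-differentiable* at $\bar w$ if the sets $(\Gamma-\bar w)/t$ converge as $t\downarrow0$ [14]. It is *semismooth\** at $\bar w$ if $\langle\nu,w-\bar w\rangle=o(\|w-\bar w\|)$, uniformly over the unit regular normals $\nu$ to $\Gamma$ at $w$ [7].

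**Proposition 1** *Let $P$ be Lipschitz near $\bar x$. Then $P$ is asymptotically homogeneous at $\bar x$ if it is directionally differentiable there, or if it satisfies the semismoothness condition*

$$P(x)-P(\bar x)-P'(x)(x-\bar x)=o(\|x-\bar x\|)\tag{4}$$

*at its points of differentiability. If $\Gamma$ is closed and $F$ is proto-differentiable or semismooth\* at $\bar w$, then $d_\Gamma$ is asymptotically homogeneous at $\bar w$.*

**Proof:** In the first case, Lipschitz continuity gives $P(\bar x+u)=P(\bar x)+P'(\bar x;u)+o(\|u\|)$, which implies (3).

In the second case, let $\mu$ be a modulus for (4). For almost every $u$, the map $P$ is differentiable at $\bar x+su$ for almost every $s\in(0,1)$. The derivative of $s\mapsto(P(\bar x+su)-P(\bar x))/s$ then has norm at most $\mu(\|u\|)\|u\|/s$. Integrating over $[t,1]$ and using $t\log(1/t)\le1$ gives (3). It extends to all small $u$ by continuity.

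Convergence of sets is equivalent to pointwise convergence of their distance functions [14, Chapter 4]. So proto-differentiability makes $d_\Gamma$ directionally differentiable at $\bar w$.

Finally, let $F$ be semismooth\* and let $d_\Gamma$ be differentiable at $w$. If $w\in\Gamma$, the left side of (4) vanishes. Otherwise the gradient is the unit regular normal $\nu=(w-p)/d_\Gamma(w)$ at the nearest point $p\in\Gamma$. The left side of (4) is then $-\langle\nu,p-\bar w\rangle$, and $\|p-\bar w\|\le2\|w-\bar w\|$. Thus (4) holds. $\square$

We access (1) through a scalar residual. One may always use

$$f(z)=d_\Gamma\big(z,-\Phi(z)\big).\tag{5}$$

If $F$ is maximal monotone, with resolvent $J=(I+F)^{-1}$, one may use instead

$$f(z)=\|z-J(z-\Phi(z))\|.\tag{6}$$

For a variational inequality, a value of (6) costs one value of $\Phi$ and one projection.

**Proposition 2** *Let $\bar z$ be a semistable solution at which (1) is asymptotically conical. Then the residual (5), and the residual (6) when $F$ is maximal monotone, have the following property.*

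**(A)** *There are $K\ge1$, $\rho\in(0,1]$ and a modulus $\mu$ such that $f$ is $K$-Lipschitz on $B(\bar z,\rho)$, $f(\bar z)=0$ and, for $\|u\|\le\rho$ and $t\in[0,1]$,*

$$f(\bar z+u)\ge\|u\|/K,\qquad |f(\bar z+tu)-tf(\bar z+u)|\le\mu(\|u\|)\|u\|.$$

*If the moduli of $\Phi$ and $d_\Gamma$ are of power type, so is $\mu$.*

**Proof:** Both residuals are Lipschitz near $\bar z$ and vanish there. In both cases there is $(z',y')\in\Gamma$ with $\|z'-z\|\le f(z)$ and $\|y'+\Phi(z)\|\le f(z)$. For (5), take a nearest point. For (6), take $z'=J(z-\Phi(z))$ and $y'=z-\Phi(z)-z'$. Let $\lambda$ be a Lipschitz constant of $\Phi$. For $z$ near $\bar z$, semistability applied to $y=\Phi(z')+y'$ gives

$$\|z-\bar z\|\le\big(1+c_2(1+\lambda)\big)f(z).$$

Suppose that two $\lambda$-Lipschitz maps $P$ and $Q$ satisfy (3) at $\bar x$ and $P(\bar x)$, with moduli $\mu_P$ and $\mu_Q$. By the triangle inequality, $Q\circ P$ satisfies (3) with modulus $\lambda\mu_P(t)+\lambda\mu_Q(\lambda t)$. This settles the case of (5).

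For (6), it remains to check (3) for $J$ at $\bar x=\bar z-\Phi(\bar z)$. Put $x=\bar x+u$ and $w=(Jx,x-Jx)\in\Gamma$. Monotonicity gives $\|w-\bar w\|\le\|u\|$. The map $(z,y)\mapsto z-J(z+y)$ is $3$-Lipschitz and vanishes on $\Gamma$. Evaluating it at $\bar w+t(w-\bar w)$ bounds the left side of (3) by

$$3d_\Gamma(\bar w+t(w-\bar w))\le3\mu_\Gamma(\|u\|)\|u\|,$$

where $\mu_\Gamma$ is the modulus of $d_\Gamma$. All these operations preserve moduli of power type. $\square$

In the spirit of the inexact method of [1], we only require computed values $\tilde f$ with

$$|\tilde f(z)-f(z)|\le\mu(\|z-\bar z\|)\|z-\bar z\|\quad\text{on }B(\bar z,\rho),\tag{7}$$

after enlarging $\mu$ if necessary. Outside this ball, $\tilde f$ is arbitrary. We decrease $\rho$ so that $\mu(\rho)\le1/(2K)$. Then

$$\|z-\bar z\|/(2K)\le\tilde f(z)\le2K\|z-\bar z\|\quad\text{on }B(\bar z,\rho).\tag{8}$$

## 3 Convergence Analysis for the Calibrated Chord Method

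To an integer $m\ge2$, called the *level*, we attach

$$\theta=m^{-3},\qquad\delta=8^{-m^7},\qquad T_m=m^{3n+9}.$$

In the two lemmas below, the constants $C$ and the meaning of "large $m$" depend only on $n$ and $K$.

We first describe the search for a ball on which a function is almost affine.

**Search at level $m$.** The input is a function $\tilde h$ and a unit vector $v$. Put

$$\varphi(u)=\tilde h(u)+m\langle v,u\rangle,\qquad S(a,b)=\frac{\varphi(b)-\varphi(a)}{\|b-a\|},$$

and start from $(a,b)=(0,v)$. In each round, let $c=(a+b)/2$ and $\ell=\|b-a\|/2$, and evaluate $\tilde h$ on

$$X=\{c+\theta^2\ell j:\ j\in\mathbb Z^n,\ \|j\|\le1/\theta\}.$$

If $S(a,x)$ or $S(x,b)$ exceeds $S(a,b)+\theta^2$ for some $x\in X$, replace $(a,b)$ by such a pair and begin a new round. Otherwise return $c$ together with

$$\sigma=\theta\ell,\qquad\gamma=\frac{\tilde h(a)+\tilde h(b)}2,\qquad g=S(a,b)\frac{b-a}{\|b-a\|}-mv.$$

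The search is abandoned if it has not returned after $m^7$ rounds. It therefore uses $O(m^{3n+7})$ evaluations.

**Lemma 1** *Let $h$ be $K$-Lipschitz on $B(0,2)$, with $h(0)=0$ and $h(v)\ge1/K$. Let $|\tilde h-h|\le5K^2\delta$ on this ball. For large $m$ the search returns, and*

$$B(c,\sigma)\subset B(0,2),\qquad m^2\delta\le\sigma\le1,\qquad\|g\|\le2K,\qquad\langle g,v\rangle\ge\frac1{4K},$$

$$|h(c+w)-\gamma-\langle g,w\rangle|\le Cm^{-2}\sigma\quad\text{for }\|w\|\le\sigma.\tag{9}$$

**Proof:** A replacement multiplies $\ell$ by a factor in $[1/4,3/4]$ and increases $\max(\|a\|,\|b\|)$ by at most $\theta\ell$. Hence all the balls $B(c,\theta\ell)$ lie in $B(0,1+2\theta)$, and $\ell\ge\frac124^{-m^7}$ in every round. For large $m$ it follows that $5K^2\delta\le\theta^2\ell$ and $\theta\ell\ge m^2\delta$.

The first slope is at least $m+1/(2K)$, and the slope in every round is at most $m+K+1$. Each replacement increases it by more than $m^{-6}$. So there are at most $(K+1)m^6$ replacements, and the search returns for large $m$.

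Let $(a,b)$ be the last pair, $s=S(a,b)\in(m,2m]$ and $e=(b-a)/\|b-a\|$. For $x\in X$, we have $\langle e,x-a\rangle\ge\ell/2$, while the component of $x-a$ orthogonal to $e$ has norm at most $\theta\ell$. Therefore $\|x-a\|\le\langle e,x-a\rangle+\theta^2\ell$. Since also $\|x-a\|\le2\ell$, the stopping rule gives

$$\varphi(x)\le\varphi(a)+(s+\theta^2)\|x-a\|\le\varphi(a)+s\langle e,x-a\rangle+(s+2)\theta^2\ell.$$

In the same way,

$$\varphi(x)\ge\varphi(b)-s\langle e,b-x\rangle-(s+2)\theta^2\ell.$$

Apart from the error term, both right sides equal $\frac12(\varphi(a)+\varphi(b))+s\langle e,x-c\rangle$. Subtracting $m\langle v,x\rangle$, we obtain

$$|\tilde h(x)-\gamma-\langle g,x-c\rangle|\le(2m+2)\theta^2\ell\quad\text{for }x\in X.$$

Every point of $B(c,\sigma)$ is within $\sqrt n\,\theta^2\ell$ of $X$. Moreover $\|g\|\le3m$ and $|\tilde h-h|\le\theta^2\ell$. So the left side of (9) is at most $Cm\theta^2\ell=Cm^{-2}\sigma$.

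If $g\ne0$, taking $w=\pm\sigma g/\|g\|$ in (9) gives $\|g\|\le K+Cm^{-2}\le2K$. Finally $\|g+mv\|=s\ge m+1/(2K)$, so

$$2m\langle g,v\rangle=s^2-m^2-\|g\|^2\ge m/K-4K^2.$$

This gives $\langle g,v\rangle\ge1/(4K)$ when $m\ge8K^3$. $\square$

The state of the method is a pair $(z,r)$ with $r>0$ and $\tilde f(z)\le r$. It is updated by runs.

**Run at level $m$.**

1. *Calibration.* Put $R=r/\delta$ and $\tilde h(u)=\tilde f(z+Ru)/R$. For $i=1,\dots,n$, choose a unit vector $v_i$ orthogonal to $g_1,\dots,g_{i-1}$. Apply the search to $\tilde h$ and $v_i$, and call its output $(c_i,\sigma_i,\gamma_i,g_i)$. The run fails if a search is abandoned or if the $g_i$ are linearly dependent.

2. *Chord steps.* Repeat the following $T_m$ times. With the current state $(z,r)$, put $t_i=\sqrt m\,r/\sigma_i$ and solve the linear system
$$\langle g_i,z-z^+\rangle=\tilde f(z+t_ic_i)-t_i\gamma_i,\qquad i=1,\dots,n.\tag{10}$$
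If $\tilde f(z^+)\le r/m$ and $\|z^+-z\|\le\sqrt r$, *accept* the step and replace $(z,r)$ by $(z^+,r/m)$. Otherwise the run stops and fails.

Steps accepted before a failure are kept. A run uses $n+1$ evaluations for each accepted step and $O(m^{3n+7})$ further evaluations.

**Lemma 2** *Assume (A) and (7). There is $m_*=m_*(n,K)$ such that a run at level $m\ge m_*$ succeeds whenever its initial state satisfies $\|z-\bar z\|\le2Kr$ and*

$$3r/\delta\le\rho,\qquad\mu(3r/\delta)\le\delta^2m^{-T_m}.\tag{11}$$

**Proof:** Put $h(u)=f(\bar z+Ru)/R$. This function is $K$-Lipschitz on $B(0,2)$, with $h(0)=0$ and $h(u)\ge\|u\|/K$. For $\|u\|\le2$ and large $m$, the point $z+Ru$ lies in $B(\bar z,3R)$, and

$$|\tilde h(u)-h(u)|\le K\|z-\bar z\|/R+3\mu(3R)\le5K^2\delta.$$

Thus Lemma 1 applies to the $n$ searches. The distance from $g_i$ to the span of $g_1,\dots,g_{i-1}$ is at least $1/(4K)$. So the matrix with rows $g_i$ has determinant at least $(4K)^{-n}$ in absolute value. Its rows have norm at most $2K$, hence its inverse has norm at most $C$.

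Consider a chord step of this run, and let $(z,r)$ now be the current state. By induction $\|z-\bar z\|\le2Kr$, and we have $\delta Rm^{-T_m}\le r\le\delta R$. Since $\sigma_i\ge m^2\delta$, we get $t_i\le R$. For $m\ge4K^2$, the vector $w_i=(z-\bar z)/t_i$ has norm at most $\sigma_i$. Moreover

$$z+t_ic_i=\bar z+t_i(c_i+w_i).$$

We apply (A) with $u=R(c_i+w_i)$ and $t=t_i/R$. Together with (7) and (11), this gives

$$|\tilde f(z+t_ic_i)-t_ih(c_i+w_i)|\le4R\mu(3R)\le4\delta r.$$

By (9) and $t_i\sigma_i=\sqrt m\,r$, it follows that

$$|\tilde f(z+t_ic_i)-t_i\gamma_i-\langle g_i,z-\bar z\rangle|\le Cm^{-3/2}r.$$

In view of (10), the left side is $|\langle g_i,z^+-\bar z\rangle|$. Hence, for large $m$,

$$\|z^+-\bar z\|\le Cm^{-3/2}r\le\frac r{2Km}.$$

By (8), $\tilde f(z^+)\le r/m$. Also $\|z^+-z\|\le(2K+1)r\le\sqrt r$, because $r\le\delta$. The step is accepted, and the induction hypothesis holds for the new state. $\square$

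Condition (11) cannot be checked, since $K$ and $\mu$ are unknown. The method therefore tries the levels from above.

**Calibrated chord method.** Start from $(z_0,r_0)$ with $r_0=\tilde f(z_0)$, and perform the stages $p=2,3,\dots$ Stage $p$ begins with $m=p$. It makes successive runs at level $m$, and lowers $m$ by one after each failure. It ends after a run if $m=1$, or if at least $T_p$ steps have been accepted during the stage.

We write $(z_k,r_k)$ for the state after $k$ accepted steps, and $N_k$ for the total number of evaluations made up to that time.

**Theorem 1** *Let $\bar z$ be a semistable solution at which (1) is asymptotically conical, and let $f$ be one of the residuals of Proposition 2. More generally, let $f$ be any function satisfying (A). Assume (7). There exists $\varepsilon_0>0$ such that, if $0<\|z_0-\bar z\|\le\varepsilon_0$, then:*

*(i) The sequence $(z_k)$ is infinite and converges R-superlinearly to $\bar z$, and $N_k/k\to n+1$. In particular, accuracy $\varepsilon$ is reached with $o(\log(1/\varepsilon))$ evaluations.*

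*(ii) If $\mu$ is of power type, then $\|z_k-\bar z\|=O\big((k!)^{-1/(3n+10)}\big)$, and accuracy $\varepsilon$ is reached with at most*

$$\big((n+1)(3n+10)+o(1)\big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

*evaluations.*

*The radius $\varepsilon_0$ and all these estimates depend only on $n$, $K$, $\rho$ and $\mu$.*

**Proof:** By (8), we can choose $\varepsilon_0$ so that $\|z_0-\bar z\|+4\sqrt{r_0}\le\rho$ and $r_0$ satisfies (11) at level $m_*$. Accepted steps satisfy $r_{k+1}\le r_k/2$ and $\|z_{k+1}-z_k\|\le\sqrt{r_k}$. So all the $z_k$ lie in $B(\bar z,\rho)$, and (8) gives

$$\|z_k-\bar z\|\le2Kr_k.\tag{12}$$

By Lemma 2, every run at level $m_*$ succeeds. Each stage is finite, since every run either lowers $m$ or accepts a step. Consequently each stage $p\ge m_*$ accepts between $T_p$ and $2T_p$ steps, and $r_k\to0$. For some $c=c(n)>0$ and all large $p$, the index $k$ satisfies

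$$c\,p^{3n+10}\le k\le p^{3n+10}\quad\text{throughout stage }p.\tag{13}$$

Fix $M\ge m_*$. Since $r_k\le2^{-k}$, condition (11) at level $M$ holds for all large $k$. From then on the runs at level $M$ succeed, so in late stages the level never falls below $M$. Thus the levels tend to infinity and $r_{k+1}/r_k\to0$. With (12), this proves R-superlinear convergence.

Let step $k$ occur in stage $p$. We count the evaluations other than the $n+1$ belonging to each accepted step. A stage has at most one failed run per level. So the failed runs of all stages up to $p$, together with the current run, contribute $O(p^{3n+9})$. This is $o(k)$ by (13). A successful run at level $m$ contributes $O(m^{-2})$ per accepted step, and the levels tend to infinity. Hence $N_k=(n+1+o(1))k$. Since $\log(1/r_k)/k\to\infty$, assertion (i) follows.

Now let $\mu$ be of power type. At the beginning of stage $p$, (13) gives $\log(1/r)\ge(c\log2)\,pT_p$. Condition (11) at level $p$ holds as soon as $\log(1/r)$ exceeds a fixed multiple of $T_p\log p+p^7$. So for large $p$, stage $p$ consists of one successful run at level $p$. By (13),

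$$r_k/r_{k-1}=1/p\le k^{-1/(3n+10)}$$

for all large $k$. Assertion (ii) follows from (12), Stirling's formula and (i). $\square$

## 4 Optimality of the Convergence Rate

A *local evaluation* of a map $G$ at a point reveals the germ of $G$ there. It thus gives the value and every classical or generalized derivative. We allow methods which choose their points adaptively, possibly at random, by arbitrary measurable rules.

Let $\mathcal G$ be the class of maps $G:\mathbb R^n\to\mathbb R^n$ such that $G-I$ is $\frac12$-Lipschitz and, at the unique zero $\bar z$ of $G$,

$$\|G(\bar z+u)-H(u)\|\le\|u\|^2\quad\text{for all }u,$$

for some positively homogeneous map $H$. These maps are strongly monotone. The residual $f=\|G\|$ satisfies (A) with $K=2$ and $\mu(t)=2t$, so Theorem 1(ii) applies uniformly on $\mathcal G$.

**Theorem 2** *Let $n\ge2$. For every sufficiently small $\varepsilon>0$, there is a random map $G\in\mathcal G$ with $\|\bar z\|\le\varepsilon^{1/3}$ which has the following property. Any method making at most*

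$$N=\frac1{120}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

*local evaluations of $G$ returns a point of $B(\bar z,\varepsilon)$ with probability at most $\varepsilon^{1/4}$.*

**Proof:** We may take $n=2$, by letting $G$ be the identity in the other coordinates. Let $\kappa=2^{-L}$, with $L$ an integer, satisfy $2\varepsilon^{2/3}\le\kappa<4\varepsilon^{2/3}$. We construct a random map $G$ with zero $a\in[0,1)^2$, such that $G-I$ is $\frac12$-Lipschitz and

$$\|G(a+u)-H(u)\|\le16\kappa\|u\|^2.\tag{14}$$

We then show that $a$ is found to accuracy $\kappa$ with probability at most $\sqrt\kappa$. For small $\varepsilon$, the theorem follows on passing to $\tau G(\cdot/\tau)$ with $\tau=\varepsilon^{1/3}/2$. Below, $C$ denotes absolute constants.

*Step 1: the random map.* For $2\le j\le7L$, put $\lambda_j=2\pi2^{-j}$. Let $(\psi_{j,l})_l$ be the piecewise linear hat functions on the circle with nodes at spacing $\lambda_j$. For each $j$ they sum to one. Let $a$ be uniform on $[0,1)^2$ and the vectors $\xi_{j,l}$ uniform on the unit disc, all independent. With $\beta=c_0/L$, where $c_0$ is a small absolute constant, put

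$$W=\beta\sum_{j,l}\lambda_j\xi_{j,l}\psi_{j,l},\qquad H(u)=u+\|u\|W(\arg u),\qquad H_a(z)=H(z-a).$$

We have $\|W\|\le\pi\beta$ and $\|W'\|\le14\beta L$. So $H-I$ is $Cc_0$-Lipschitz.

Triangulate the grid $\kappa^3\mathbb Z^2$ by parallel diagonals, and let $P$ be the piecewise affine interpolant of $H_a$. Then $P-H_a$ is $Cc_0$-Lipschitz and is bounded by $Cc_0\kappa^3$. We use two cutoff functions with values in $[0,1]$:

- $\chi_0$ is $(4/\kappa)$-Lipschitz, vanishes on $B(a,\kappa/4)$ and equals one outside $B(a,\kappa/2)$;
- $\chi_1$ is nonrandom and $\kappa$-Lipschitz, equals one on $B(0,1/\kappa)$ and vanishes outside $B(0,2/\kappa)$.

Define

$$G_0=H_a+\chi_0(P-H_a),\qquad G(z)=z+\chi_1(z)\big(G_0(z)-z\big).$$

Then $G(a)=0$, and $G-I$ is $C(c_0+\kappa)$-Lipschitz. We fix $c_0$ so that, for small $\kappa$, both $G-I$ and $H-I$ are $\frac12$-Lipschitz and $\|P-H_a\|\le\kappa^3$.

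On $B(0,1/\kappa)$, the difference $G-H_a$ is bounded by $\kappa^3$ and vanishes on $B(a,\kappa/4)$. Outside $B(0,1/\kappa)$, its norm is at most $\|z-a\|\le2\kappa\|z-a\|^2$. This proves (14).

*Step 2: reduction to grid values.* We fix the random choices of the method and treat its output as one more evaluation. We then simulate the method, giving it the answers it would receive if $\chi_0$ were identically one. These answers are correct before the first evaluation in $B(a,\kappa/2)$. Each is determined by the values of $H_a$ at no more than seven neighboring vertices, and no vertex is needed for a point outside $B(0,2/\kappa)$.

Let $x_1,x_2,\dots$ be the distinct vertices used, in order, and let $y_k=H(x_k-a)$. There are at most $M=7(N+1)$ of them. They satisfy $\|x_k-a\|\le3/\kappa$, and $x_k$ is a function of $y_{<k}=(y_1,\dots,y_{k-1})$. If the original method succeeds, some $x_k$ lies in $B(a,2\kappa)$.

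Let $\Lambda_k$ be the union of the horizontal axis, the points $x_1,\dots,x_k$, and the lines through any two of these points. Put $d_k=\operatorname{dist}(a,\Lambda_k)\le1$. It suffices to bound the probability that $d_k\le2\kappa$ for some $k$.

When $d_k>2\kappa$, let $s_k$ be the power of two with $d_k/8<s_k\le d_k/4$. Let $Q_k$ be the dyadic square of side $s_k$ containing $a$. Its center $a_k$ satisfies $\|a-a_k\|\le d_k/5$.

*Step 3: the information in one value.* We claim that, when $d_k>2\kappa$, the conditional law of $y_k$ given $(a,y_{<k})$ has a density bounded by

$$C\beta^{-2}q_k(\,\cdot\mid Q_k,y_{<k}),\tag{15}$$

where $q_k$ is a probability density determined by $Q_k$ and $y_{<k}$.

For $i<k$ and $t\ge0$, put

$$w_{i,t}(b)=x_k-b-t(x_i-b),\qquad D(b)=\min_{i,t}\|w_{i,t}(b)\|.$$

When $k=1$, we use only $t=0$ and omit the terms with index $i$. For $t\ne1$, we have $w_{i,t}(a)=(1-t)(x-a)$ with $x\in\Lambda_k$. Hence, for all $i$ and $t$,

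$$\|w_{i,t}(a_k)-w_{i,t}(a)\|=|1-t|\,\|a-a_k\|\le\tfrac15\|w_{i,t}(a)\|.$$

In particular $\frac45D(a)\le D(a_k)\le\frac65D(a)$. Choose $(i,t)$ attaining $D(a_k)$. Since $H$ is homogeneous and $\frac32$-Lipschitz,

$$\|y_k-ty_i\|\le\tfrac32\|w_{i,t}(a)\|\le2D(a_k).$$

So $y_k$ lies in a disc of radius $2D(a_k)$ determined by $Q_k$ and $y_{<k}$. Let $q_k$ be the uniform density on this disc.

Now put $\Delta=D(a)/\|x_k-a\|\le1$. Seen from $a$, the angle between $x_k$ and each earlier $x_i$ is at least $\Delta$. If $k=1$, then $\Delta=1$. Otherwise, computing the area of the triangle $ax_ix_k$ in two ways gives

$$\Delta\ge\min_{i<k}\frac{\|x_k-x_i\|\,d_k}{\|x_i-a\|\,\|x_k-a\|}\ge\frac29\kappa^6.$$

For small $\kappa$, there is therefore an index $j\in[2,7L]$ with $\Delta/6<\lambda_j\le\Delta/3$. Choose by a fixed rule an index $l$ with $\psi_{j,l}(\arg(x_k-a))\ge\frac12$. This hat function vanishes in the directions of all the earlier points.

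By induction on the evaluations, changing $\xi_{j,l}$ changes neither $x_1,y_1,\dots,y_{k-1},x_k$ nor the choice of $(j,l)$. Thus $\xi_{j,l}$ is still uniform on the unit disc, given $a$, $y_{<k}$ and the other coefficients. It enters $y_k$ with a scalar factor of at least

$$\tfrac12\beta\lambda_j\|x_k-a\|\ge\beta D(a)/12.$$

The conditional density of $y_k$ is therefore at most $C/(\beta D(a))^2$. Since it vanishes outside the disc above, (15) follows.

*Step 4: counting squares.* Suppose that $k$ is the first index with $d_k\le2\kappa$. Put $s_k=\kappa/2$, and let $Q_k$ be the dyadic square of that side containing $a$. With $Q_0=[0,1)^2$ and $s_0=1$, the squares $Q_0,\dots,Q_k$ are nested.

Fix $k$ and the sides $s_1,\dots,s_k$, and call the corresponding event $E$. The square $Q_i$ meets the $8s_i$-neighborhood of $\Lambda_i$, and $\Lambda_i$ is covered by $2M^2$ lines. So, given $Q_{i-1}$ and $y_{<i}$, there are at most $CM^2s_{i-1}/s_i$ possibilities for $Q_i$. Summing over these possibilities and using (15), we get

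$$\Pr(E)\le(C\beta^{-2})^{k-1}\sum_{Q_1}\int dy_1\,q_1\sum_{Q_2}\int dy_2\,q_2\cdots\int dy_{k-1}\,q_{k-1}\sum_{Q_k}s_k^2 .$$

We evaluate this expression from the right. Each $q_i$ integrates to one, and the product of the ratios $s_{i-1}/s_i$ is $1/s_k$. Hence

$$\Pr(E)\le(CM^2\beta^{-2})^k\kappa.$$

Each side has at most $L$ possible values. For small $\varepsilon$, the choice of $N$ gives $M\le L/(11\log_2L)$. The probability of success is consequently at most

$$\sum_{k\le M}(CM^2L^3)^k\kappa\le(CL^5)^M2^{-L}\le2^{-L/2}=\sqrt\kappa.\qquad\square$$

Theorem 2 also measures the cost hidden in the subproblem (2). For $G\in\mathcal G$, put $J=I-G/2$. Then $2J-I$ is a contraction, so by Minty's parametrization [14, Chapter 12], $J$ is the resolvent of a maximal monotone map $F$, which is strongly monotone. With $\Phi=0$, all the assumptions of [1, Theorem 1] hold, and (2) gives the solution in one step. Nevertheless, in the worst case, passing from error $\varepsilon^{1/3}$ to error $\varepsilon$ requires on the order of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ local evaluations of $J$.

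The next result shows that the modulus in (A) cannot be replaced by a small constant. The argument is the classical one for the optimality of bisection; see [15].

**Proposition 3** *Let $\eta\in(0,\frac12]$ and $\ell_0>0$. For every deterministic method using local evaluations on $\mathbb R$, there is a function $G$ with zero $\bar z\in[-\ell_0,\ell_0]$ such that $G-I$ is $\eta$-Lipschitz and the evaluation points satisfy $|x_k-\bar z|\ge(\eta/4)^k\ell_0$ for all $k\ge1$.*

**Proof:** We keep an interval $(c-\ell,c+\ell)$ outside which $G$ is already defined, with $G(c\pm\ell)=\pm\ell$. Initially $c=0$, $\ell=\ell_0$ and $G(z)=z$ outside the interval.

Given $x_k$, take $c'=c\pm\eta\ell/2$ on the side of $c$ opposite to $x_k$, and $\ell'=\eta\ell/4$. Put $G(c'\pm\ell')=\pm\ell'$, and interpolate linearly on the two gaps. On each gap, $G-I$ varies by $\eta\ell/2$ over a length of at least $\ell/2$. The point $x_k$ is at distance at least $\ell'$ from the new interval, so its germ is now fixed. The intervals shrink to the zero of $G$. $\square$

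We end with two applications. Consider first the minimization of $\phi+\psi$, where $\phi$ is of class $C^2$ and $\psi$ is proper, lower semicontinuous and convex. Let $\bar z$ be a stationary point, and suppose that $\psi$ is twice epi-differentiable at $\bar z$ for $-\nabla\phi(\bar z)$. Then $\partial\psi$ is proto-differentiable at this pair [14, Theorem 13.40]. By Theorem 1, semistability of $\bar z$ is enough for local R-superlinear convergence, using only gradients of $\phi$ and proximal points of $\psi$. The point $\bar z$ need not be a minimizer.

The second application is an example in which solvability and semismoothness both fail. Let $\mathcal C\subset\mathbb R^2$ be the closed convex hull of the points $(\pm2^{-j},4^{-j})$, $j\ge0$. Let $F$ be its normal cone map, and let

$$\Phi(x,y)=(-x,\,-y+x^3),\qquad\bar z=0.$$

At a point of a closed convex set, the directional derivative of the projection onto the set is the projection onto the tangent cone [16]. So $F$ is proto-differentiable at $(0,0)$. Here the tangent cone is the upper half-plane. Writing $\Pi$ for the projection onto $\mathcal C$, the map $G(z)=z-\Pi(z-\Phi(z))$ therefore satisfies

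$$G(x,y)=-(x,|y|)+o(\|(x,y)\|).$$

Since $v\in\Phi(z)+F(z)$ implies $\|G(z)\|\le\|v\|$, the origin is semistable, and Theorem 1 applies.

On the other hand, let $z_k$ have first coordinate $s>0$. At a point $(x,y)\in\mathcal C$ of norm at most $1/2$, we have $y\ge x^2$. The second component of the single-valued part of (2) is then

$$-y+x^3+\tfrac12(x-s)^3<-x^2+\tfrac32x^3\le0.$$

The normals to $\mathcal C$ at this point have a nonpositive second component. So (2) has no solution in $B(0,1/2)$, and (H1) fails.

Moreover, every vertex $p\ne0$ of $\mathcal C$ lies in the closure of an open set on which $\Pi$ equals $p$. Hence, as $p\to0$, there are points $z=p/2+o(\|p\|)$ near which $G(z)=z-p$. At these points $G(z)-G'(z)z=-p$, so the semismoothness condition (4) fails too.
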